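# On the block diagonal iterative scheme for stabilized saddle point problems: convergence criteria and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized Jacobi iteration for saddle point systems with a symmetric positive definite block $A$ and a symmetric positive semidefinite $n\times n$ block $C=M-N$, where $M$ is symmetric positive definite. Let $S=B^TA^{-1}B$ and $\mu=\lambda_{\max}(M^{-1}S)$. With exact solves, positive definiteness of $2M+S-C$ is necessary for convergence, and it is sufficient when $\mu<1$. Under a corresponding bound on $S$, we extend this criterion to any fixed symmetric positive definite approximation of $A$. For exact solves and every $n\ge2$, we then determine the smallest possible spectral radius as a function of $\mu$. This gives the exact threshold $\Lambda_n\sim36n^2/\pi^2$ for $\mu$ at which convergence becomes impossible. For $M=\alpha I+C$ and $M=\frac12(\alpha I+C)$, the thresholds are asymptotic to $(\ln n)^2/(4\pi^2)$ and $(\ln n)^2/\pi^2$, respectively.

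**Keywords:** saddle point problems; block Jacobi method; convergence; quadratic eigenvalue problems.

**AMS Subject Classification:** 65F10, 15A22, 15A42.

## 1 Introduction

This paper is concerned with the linear system

$$\mathcal A\begin{pmatrix}x\\y\end{pmatrix}\equiv\begin{pmatrix}A&B\\-B^T&C\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\-g\end{pmatrix}.\tag{1}$$

Throughout, $A\in\mathbb R^{m\times m}$ is symmetric positive definite (SPD), $B\in\mathbb R^{m\times n}$ with $m\ge n$, and $C$ is symmetric positive semidefinite. We assume $\mathrm{Ker}(B)\cap\mathrm{Ker}(C)=\{0\}$, which is equivalent to the nonsingularity of $\mathcal A$. Thus $B$ may be rank deficient. Stabilized mixed finite elements are a standard source of such systems [4].

Given SPD matrices $\hat A$ and $M$, the block diagonal scheme for (1) is

$$\begin{cases}x^{(k+1)}=x^{(k)}+\hat A^{-1}(f-Ax^{(k)}-By^{(k)}),\\ y^{(k+1)}=y^{(k)}+M^{-1}(B^Tx^{(k)}-Cy^{(k)}-g).\end{cases}\tag{2}$$

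Its iteration matrix is $\mathcal G=I-\mathrm{diag}(\hat A,M)^{-1}\mathcal A$. We call the scheme *convergent* if it converges to the solution from every initial guess, that is, if $\rho(\mathcal G)<1$. Put

$$N=M-C,\qquad S=B^TA^{-1}B,\qquad \mu=\lambda_{\max}(M^{-1}S).$$

For $\hat A=A$, (2) is the generalized Jacobi (GJ) method of Beik, Benzi and Chaparpordi [2]. Their Theorem 2.2 states that it converges if $B$ has full column rank and

$$\lambda_{\max}(S)<\lambda_{\min}(M),\qquad \rho(N)<\lambda_{\min}(M)+\lambda_{\min}(S).\tag{3}$$

That theorem does not cover inexact solves, and it does not say what happens when (3) fails.

Much of the related theory concerns Uzawa-type methods and approximate block factorizations; see Bramble et al. [5], Zulehner [19], Bai and Wang [1], and Notay [14]. Benzi and Simoncini [3] and Notay [13] obtained eigenvalue inclusion regions for matrices of the form (1) and their block preconditioned versions. Sufficient conditions for (2) can be read off from such regions. Zhang and Yu [18] gave exact conditions for Jacobi and Gauss–Seidel updates in bilinear games, where the singular value decomposition decouples the problem. In general there is no such decoupling for GJ. Its eigenvalue problem resembles that of a damped vibrating system, for which Freitas and Lancaster [6] studied a determinant bound on the decay rate and Veselić [16] solved the inverse problem with rank one damping. For GJ, the determinant gives only $\rho(\mathcal G)\ge\det(M^{-1}S)^{1/(2n)}$, which places no limit on $\mu$ when $n\geq2$.

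We strengthen [2, Theorem 2.2] in three ways.

1. For $\mu<1$, the GJ method converges if and only if $2M+S-C$ is positive definite. This is the case $\hat A=A$ of a criterion for (2) that applies whenever $M-S-(1-1/a)C$ is positive definite, where $a=\lambda_{\max}(\hat A^{-1}A)$ (Theorem 2.3).

2. Our main result, Theorem 3.4, shows that for $\mu>1/4$ the GJ method satisfies
$$\rho(\mathcal G)\ge\max\Big\{0,\ \frac12\Big(\tan\theta\,\tan\frac{\pi-\theta}{2n}-1\Big)\Big\},\qquad\theta=\arccos\frac1{2\sqrt\mu},$$
and that equality occurs for every $n\ge2$ and every such $\mu$. This determines exactly which values of $\mu$ are compatible with convergence.

3. If the eigenvalues of $M^{-1}C$ lie in an interval of length $\omega$, then the GJ method satisfies $\rho(\mathcal G)\ge\sqrt\mu-\frac{\omega}{2\pi}(\ln n+4)$, and the coefficient of $\ln n$ is optimal (Theorem 3.8).

To our knowledge these results are new. The classical tools on which they rest are credited where they are used.

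Section 2 contains the convergence criteria, and Section 3 the sharp thresholds. Section 4 gives examples that can be checked by hand, and Section 5 concludes.

**Notation.** For Hermitian matrices, $X\prec Y$ ($X\preceq Y$) means that $Y-X$ is positive definite (semidefinite). The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $(x;y)$ denotes $x$ stacked on $y$. For a square matrix $Z$ we write $\operatorname{Im}Z=(Z-Z^*)/(2i)$. Arguments of numbers in the upper half-plane are taken in $(0,\pi)$.

## 2 The block diagonal scheme and its convergence analysis

Replacing $A$, $B$, $C$ by $\hat A^{-1/2}A\hat A^{-1/2}$, $\hat A^{-1/2}BM^{-1/2}$, $M^{-1/2}CM^{-1/2}$, and both $\hat A$ and $M$ by identity matrices, changes $\mathcal G$ by a similarity. It changes $S$ into $M^{-1/2}SM^{-1/2}$. In proofs we may therefore assume $\hat A=I$ and $M=I$, so that $\mathcal G=I-\mathcal A$.

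For the GJ method in this normalized form, block elimination gives $\det(\lambda I-\mathcal G)=\lambda^{m-n}\det P(\lambda)$, where

$$P(\lambda)=\lambda^2I-\lambda N+S=(\lambda^2-\lambda)I+\lambda C+S.\tag{4}$$

Hence $\rho(\mathcal G)$ is the largest modulus of a zero of $\det P$. Conversely, every pair of real matrices $S,C\succeq0$ with $\det P(1)\ne0$ comes from a problem (1): take $A=I$, $M=I$ and $B=(S^{1/2};0)$.

### 2.1 A criterion allowing inexact solves

We need two standard facts.

**Lemma 2.1** ([17, Section 6.2]). *For real $\beta,\gamma$, both roots of $\lambda^2-\beta\lambda+\gamma$ lie in the open unit disk if and only if $|\gamma|<1$ and $|\beta|<1+\gamma$.*

**Lemma 2.2** (Rellich; see [10, Chapter II, §6]). *Let $K$ and $J$ be Hermitian. The eigenvalues of $K+\nu J$ can be labeled as analytic functions $\kappa_j(\nu)$ of $\nu\in\mathbb R$, and $\kappa_j'(\nu)=z^*Jz$ for some unit eigenvector $z$ belonging to $\kappa_j(\nu)$.*

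The next proof combines the $2\times2$ compressions that define the quadratic numerical range [15] with the indefinite symmetry of $\mathcal A$, which is also exploited in [3].

**Theorem 2.3.** *Let $a=\lambda_{\max}(\hat A^{-1}A)$ and suppose that*

$$S+\Big(1-\frac1a\Big)C\prec M.\tag{5}$$

*Then (2) is convergent if and only if*

$$\begin{aligned}2M-C+B^T(2\hat A-A)^{-1}B&\succ0\qquad\text{when }a<2,\\ 2\hat A-A+B(2M-C)^{-1}B^T&\succ0\qquad\text{when }a\ge2.\end{aligned}\tag{6}$$

*In particular, if $\mu<1$, the GJ method is convergent if and only if $C\prec2M+S$.*

*Proof.* Normalize so that $\hat A=I$ and $M=I$. If $a<2$, then $A\prec2I$. If $a\ge2$, then (5) gives $C\prec2I$. So the inverse in (6) exists in each case.

Let $\mathcal A(x;y)=\nu(x;y)$ with $(x;y)\neq0$, and put $\lambda=1-\nu$, $\xi=\|x\|$, $\eta=\|y\|$. Then $(\xi^2+\eta^2)\operatorname{Re}\nu=x^*Ax+y^*Cy\ge0$. Since $\mathcal A$ is nonsingular, its real eigenvalues are positive.

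*Step 1: nonreal eigenvalues.* If $x=0$ or $y=0$, then $\nu$ is an eigenvalue of $C$ or $A$, and so is real. Otherwise put $u=x/\xi$, $v=y/\eta$ and

$$\tau=u^*Au\in(0,a],\qquad b=u^*Bv,\qquad c=v^*Cv,\qquad s=v^*Sv.$$

Then

$$\begin{pmatrix}\tau&b\\-\bar b&c\end{pmatrix}\begin{pmatrix}\xi\\\eta\end{pmatrix}=\nu\begin{pmatrix}\xi\\\eta\end{pmatrix}.\tag{7}$$

Thus $\lambda$ is a root of the real polynomial $t^2-(2-\tau-c)t+d$, where $d=(1-\tau)(1-c)+|b|^2$. The Cauchy–Schwarz inequality gives $|b|^2\le\tau s$, so by (5)

$$d-1\le\tau\Big(s+\Big(1-\frac1\tau\Big)c-1\Big)\le\tau\Big(s+\Big(1-\frac1a\Big)c-1\Big)<0.\tag{8}$$

If $\lambda$ is not real, then $|\lambda|^2=d<1$. Consequently, (2) converges if and only if $\mathcal A$ has no eigenvalue in $[2,\infty)$.

*Step 2: eigenvectors for $\nu\ge2$.* Set $\varepsilon=-1$ if $a<2$, and $\varepsilon=1$ if $a\ge2$. We claim that every eigenvector with $\nu\ge2$ satisfies

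$$\varepsilon(\xi^2-\eta^2)>0.\tag{9}$$

If $y=0$, then $\nu$ is an eigenvalue of $A$, so $a\ge2$. If $x=0$, then $\nu$ is an eigenvalue of $C$, so $a<2$. In both cases (9) holds.

Otherwise (7) and (8) apply. As $\lambda\le-1$ and $d<1$, the second root $d/\lambda$ exceeds $-1$. Hence $2-\tau-c>2\lambda$, that is, $2\nu>\tau+c$. From (7) we get $(\nu-\tau)\xi^2=(c-\nu)\eta^2$, and therefore

$$(\nu-\tau)(\eta^2-\xi^2)=(2\nu-\tau-c)\eta^2>0,\qquad(\nu-c)(\xi^2-\eta^2)=(2\nu-\tau-c)\xi^2>0.$$

If $a<2$, then $\nu>\tau$ and the first identity gives (9). If $a\ge2$, then $\nu>c$ and the second does.

*Step 3: inertia.* Let $J=\mathrm{diag}(I_m,-I_n)$ and

$$\mathcal K(\nu)=J(\nu I-\mathcal A)=\begin{pmatrix}\nu I-A&-B\\-B^T&C-\nu I\end{pmatrix}.$$

Label its eigenvalues as in Lemma 2.2. By (9), $\varepsilon\kappa_j'>0$ at every zero of $\kappa_j$ in $[2,\infty)$. So $\kappa_j$ has at most one zero there. If it has one, then $\varepsilon\kappa_j(2)\le0$, while $\varepsilon\kappa_j(\nu)>0$ for large $\nu$. The other eigenvalues keep their signs.

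It follows that $\mathcal K(\nu)$ is nonsingular throughout $[2,\infty)$ if and only if $\mathcal K(2)$ has the same inertia as $\mathcal K(\nu)$ for large $\nu$, namely $m$ positive and $n$ negative eigenvalues. Taking the Schur complement of $2I-A\succ0$ when $a<2$, or of $C-2I\prec0$ when $a\geq2$, turns this condition into (6). □

**Remark 2.4.** Hypothesis (5) is sharp for every $a>0$. Let $\hat A=A/a$, and suppose that $Sy=sMy$ and $Cy=cMy$ with $y\ne0$ and $s>0$. The span of $(A^{-1}By;0)$ and $(0;y)$ is invariant under $\mathcal G$, and the restriction has determinant $(1-a)(1-c)+as$. This is at least $1$ whenever $s+(1-1/a)c\ge1$, and then (2) is not convergent.

### 2.2 The convergence factor of the GJ method

For exact solves, the Rayleigh quotient argument of [2] can be refined to cover convergence factors and the boundary case $\mu=1$.

**Proposition 2.5.** *Let $\hat A=A$ and $r>0$. If $\rho(\mathcal G)<r$, then*

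$$r^2M+rN+S\succ0\quad\text{and}\quad r^2M-rN+S\succ0.\tag{10}$$

*If $\mu\le r^2$, then $\rho(\mathcal G)<r$ if and only if (10) holds and $\mathrm{Ker}(r^2M-S)$ contains no eigenvector of $M^{-1}C$.*

*Proof.* Let $M=I$. If $\rho(\mathcal G)<r$, then $P(t)$ is symmetric and nonsingular for real $t$ with $|t|\ge r$. It is positive definite for large $|t|$, which gives (10). Also, an eigenvector of $C$ in $\mathrm{Ker}(r^2I-S)$ produces two zeros of $\det P$ with product $r^2$, and so forces $\rho(\mathcal G)\ge r$.

For sufficiency, let $P(\lambda)y=0$ with $\|y\|=1$. Then $\lambda^2-\beta\lambda+s=0$, where $\beta=y^*Ny$ and $s=y^*Sy\in[0,r^2]$. If $s=r^2$, then $Sy=r^2y$ and $\lambda\ne0$, so $y$ is an eigenvector of $C$. This is excluded, and hence $s<r^2$. By (10), $r|\beta|<r^2+s$. Lemma 2.1, applied to $\lambda/r$, gives $|\lambda|<r$. □

**Remark 2.6.** Taking $r=1$ shows that $C\prec2M+S$ is necessary for convergence of GJ, whatever the value of $\mu$. The two conditions in (3) imply $\mu<1$ and $C\prec2M+S$, respectively, so Theorem 2.3 contains [2, Theorem 2.2]. For the three splittings of [2, Remark 2.6], with $\alpha>0$, it gives convergence in the following ranges.

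- Case I, $M=\alpha I+C$: $\ \alpha>\lambda_{\max}(S-C)$.
- Case II, $M=\alpha I$: $\ \alpha>\max\{\lambda_{\max}(S),\frac12\lambda_{\max}(C-S)\}$.
- Case III, $M=\frac12(\alpha I+C)$: $\ \alpha>\lambda_{\max}(2S-C)$.

## 3 Sharp thresholds for the GJ method

In this section $\hat A=A$. If $M^{-1}S$ and $M^{-1}C$ commute, for instance if $C=0$, then $\mu<1$ is necessary for convergence by Remark 2.4. For general stabilized problems it is not. Subsection 3.1 determines how large $\mu$ can be for arbitrary $M$, and Subsection 3.2 treats Cases I–III.

### 3.1 The smallest possible spectral radius

For real $p\ge1$ and $s>1/4$, define

$$\varphi_p(s)=\frac12\Big(\tan\theta\,\tan\frac{\pi-\theta}{2p}-1\Big),\qquad\theta=\arccos\frac1{2\sqrt s}\in\Big(0,\frac\pi2\Big).$$

Set $r_p(s)=\max\{0,\varphi_p(s)\}$ for $s>1/4$, and $r_p(s)=0$ for $0\le s\le1/4$.

The point $\lambda_0=\sqrt s\,e^{i\theta}$ equals $\frac12(1+i\tan\theta)$. For $r\ge0$ we thus have $\cot\arg(\lambda_0+r)=(1+2r)/\tan\theta$. It follows that

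$$r\ge\varphi_p(s)\iff\arg(\lambda_0+r)\le\frac\pi2-\frac{\pi-\theta}{2p},\tag{11}$$

with equality on one side exactly when there is equality on the other.

**Lemma 3.1.** *The function $\varphi_p$ is strictly increasing and unbounded, and $\varphi_p(s)\le\varphi_1(s)=\sqrt s$. If $p>1$, then $\varphi_p(s)\to-1/2$ as $s\downarrow1/4$.*

*Proof.* Concavity of the sine on $[0,\pi]$ gives $p\sin\frac{\pi-\theta}p\ge\sin\theta$. Hence

$$\frac{d}{d\theta}\ln\Big(\tan\theta\,\tan\frac{\pi-\theta}{2p}\Big)=\frac1{\sin\theta\cos\theta}-\frac1{p\sin\frac{\pi-\theta}p}>0.$$

The other assertions follow from the definition and the identity $\tan\theta\cot(\theta/2)=1+\sec\theta$. □

Our lower bound comes from estimating the argument of $\det P(\lambda)$ in two ways. Arguments of determinants are a classical tool for dissipative operators; see [7]. If $Z$ has order $n$ and $\operatorname{Im}Z\succ0$, its eigenvalues lie in the open upper half-plane. Let $\Theta(Z)\in(0,n\pi)$ be the sum of their arguments. This is an argument of $\det Z$, and it depends continuously on $Z$.

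**Lemma 3.2.** *If $\operatorname{Im}Z\succ0$ and $Z_{11}$ is the leading $k\times k$ block of $Z$, then $\Theta(Z)\le\Theta(Z_{11})+(n-k)\pi$.*

*Proof.* Assume $k<n$, and let $W=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$. For $z=(-Z_{11}^{-1}Z_{12}v;v)$ we have $z^*Zz=v^*Wv$, so $\operatorname{Im}W\succ0$. The function $\Theta(Z)-\Theta(Z_{11})-\Theta(W)$ is continuous on the convex set $\{\operatorname{Im}Z\succ0\}$, takes values in $2\pi\mathbb Z$, and vanishes at $iI$. It therefore vanishes identically. Finally, $\Theta(W)<(n-k)\pi$. □

The extremal problems have a stabilization matrix of rank one. After a shift of the variable, the next lemma is an explicit instance of the inverse problem solved by Veselić [16].

**Lemma 3.3.** *Let $r\ge0$, $\beta=r+\frac12$ and $\phi_j=\frac{(2j-1)\pi}{4n}$ for $j=1,\dots,n$. Define*

$$w_j=\sqrt{\beta/n}\,\sec\phi_j,\qquad\Omega=\mathrm{diag}(\beta\tan\phi_j),\qquad C=ww^T,\qquad S=\Omega^2+\tfrac14I-\tfrac12ww^T.$$

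*Then $S\succeq0$, and the polynomial (4) satisfies $\det P(\lambda)=(\lambda+r)^{2n}$.*

*Proof.* With $z=\lambda-\frac12$ we have $P(\lambda)=z^2I+\Omega^2+zww^T$. Let $E(z)$ and $F(z)$ be the even and odd parts of $(z+\beta)^{2n}$. At $z=i\beta\tan\phi$,

$$E(z)=(\beta\sec\phi)^{2n}\cos2n\phi,\qquad F(z)=i(\beta\sec\phi)^{2n}\sin2n\phi.$$

The monic polynomial $E$ therefore has the $2n$ simple zeros $\pm i\beta\tan\phi_j$, so $E(z)=\det(z^2I+\Omega^2)$. Since $F/E=i\tan2n\phi$, the residue of $F/E$ at $z=\pm i\beta\tan\phi_j$ is $\beta\sec^2\phi_j/(2n)=w_j^2/2$. Partial fractions give

$$F(z)/E(z)=z\,w^T(z^2I+\Omega^2)^{-1}w.$$

By the determinant formula for a rank one update, $\det P(\lambda)=E(z)+F(z)=(\lambda+r)^{2n}$.

The matrix $S$ is positive definite on $w^\perp$, so it has at least $n-1$ positive eigenvalues. Since $\det S=\det P(0)=r^{2n}\ge0$, we conclude that $S\succeq0$. □

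**Theorem 3.4.** *Let $\hat A=A$, and let $\mu=\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $M^{-1}S$.*

*(a) For $k=1,\dots,n$ we have $\rho(\mathcal G)\ge r_{n/k}(\mu_k)$. In particular, $\rho(\mathcal G)\ge r_n(\mu)$.*

*(b) Let $m\ge n\ge2$ and $s,r\ge0$. There exist a problem (1) and an SPD matrix $M$ with $\mu=s$ and $\rho(\mathcal G)=r$ if and only if $r\ge r_n(s)$. In that case one can take $M=I$.*

*Proof.* (a) Normalize so that $M=I$, and write $\rho=\rho(\mathcal G)$. By continuity of the spectral radius, it suffices to treat $C\succ0$. By Lemma 3.1, we may also assume $\mu_k>1/4$ and $\rho<\sqrt{\mu_k}$. Write

$$\lambda_0=\sqrt{\mu_k}\,e^{i\theta}=\tfrac12+it_0,\qquad t_0>0.$$

On the half-line $\lambda=\frac12+it$, $t\ge t_0$, we have $\lambda^2-\lambda=-|\lambda|^2$. Thus

$$P(\lambda)=S-|\lambda|^2I+\lambda C,\qquad\operatorname{Im}P(\lambda)=tC\succ0.\tag{12}$$

Choose an orthonormal basis in which $S=\mathrm{diag}(\mu_1,\dots,\mu_n)$. The leading $k\times k$ block of $P(\lambda_0)$ is a positive semidefinite matrix plus $\lambda_0$ times a positive definite one. Each of its eigenvalues has the form $\xi+\lambda_0\eta$ with $\xi\ge0$ and $\eta>0$, and so has argument at most $\theta$. Lemma 3.2 gives

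$$\Theta(P(\lambda_0))\le k\theta+(n-k)\pi.\tag{13}$$

For a lower bound, factor $\det P(\lambda)=\prod_{j=1}^n(\lambda^2+b_j\lambda+c_j)$ with real $b_j,c_j$. Then $|b_j|\le2\rho$ and $|c_j|\le\rho^2$. For $\lambda=Re^{i\phi}$ on the half-line, put

$$h_j=\lambda+b_j+c_j/\lambda,\qquad h=\lambda+2\rho+\rho^2/\lambda=(\lambda+\rho)^2/\lambda.$$

Since $R>\rho$ and $0<\phi<\pi/2$,

$$\operatorname{Im}h_j=(R-c_j/R)\sin\phi\ge\operatorname{Im}h>0,\qquad\operatorname{Re}h_j=(R+c_j/R)\cos\phi+b_j\le\operatorname{Re}h.$$

As $\operatorname{Re}h>0$, it follows that $\arg h_j\ge\arg h=2\arg(\lambda+\rho)-\phi$.

Both $\Theta(P(\lambda))$ and $\sum_j(\phi+\arg h_j)$ are continuous arguments of $\det P(\lambda)$ on the half-line. Both tend to $n\pi$ as $t\to\infty$, because $t^{-2}P(\lambda)\to-I$ and $t^{-1}h_j\to i$. They are therefore equal, and

$$\Theta(P(\lambda_0))\ge2n\arg(\lambda_0+\rho).\tag{14}$$

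By (13) and (14), $\arg(\lambda_0+\rho)\le\frac\pi2-\frac{k(\pi-\theta)}{2n}$. Now (11) gives $\rho\ge\varphi_{n/k}(\mu_k)$.

(b) Necessity follows from (a). For sufficiency, suppose first that $s>1/4$ and $r=\varphi_n(s)\ge0$. The matrices of Lemma 3.3 satisfy $\det P(1)\neq0$ and give a problem with $\rho(\mathcal G)=r$. We show that $\lambda_{\max}(S)=s$.

Let $\lambda_0=\sqrt s\,e^{i\theta}$ be as in (11). Equality in (11) means that $2n\arg(\lambda_0+r)=(n-1)\pi+\theta$, so $(\lambda_0+r)^{2n}/\lambda_0$ is real. On the other hand, $P(\lambda_0)=S-sI+\lambda_0ww^T$, and so

$$\frac{(\lambda_0+r)^{2n}}{\lambda_0}=\frac{\det(S-sI)}{\lambda_0}+w^T\mathrm{adj}(S-sI)\,w.$$

Taking imaginary parts gives $\det(S-sI)=0$. Hence $\lambda_{\max}(S)\ge s$. Part (a) and the strict monotonicity of $\varphi_n$ give the reverse inequality.

Next let $s_0$ be the unique zero of $\varphi_n$, and let $0\le s<s_0$. Take the pair $(S,C)$ just constructed for $s_0$, and replace it by

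$$\big(\tau^2S,\ (1-\tau)I+\tau C\big),\qquad\tau=\sqrt{s/s_0}.$$

This replaces $N$ by $\tau N$ and multiplies the zeros of $\det P$ by $\tau$. The new problem has $\mu=s$ and $\rho(\mathcal G)=0$. Thus $r_n(s)$ is attained for every $s\ge0$.

Finally, replace $C$ by $C+tI$ with $t\ge0$, which leaves $\mu$ unchanged. The zeros of $\det P$ then sum to $n-\operatorname{tr}C-nt$, so $\rho(\mathcal G)\to\infty$ as $t\to\infty$. By continuity, every value above $r_n(s)$ is attained. □

**Corollary 3.5.** *Let $m\ge n\ge2$, and let $\Lambda_n$ be the unique solution of $\varphi_n(\Lambda_n)=1$. The GJ method is never convergent when $\mu\ge\Lambda_n$. For every $\mu\in(0,\Lambda_n)$, it is convergent for some problem with $M=I$ and $B$ of full column rank. Moreover,*

$$\Lambda_2=\frac{11+3\sqrt{13}}2,\qquad\sqrt{\Lambda_n}=\frac{6n-1}\pi+O\Big(\frac1n\Big).$$

*Proof.* Apply Theorem 3.4. To obtain full rank, replace any zero eigenvalues of $S$ by a small positive number. This preserves both $\mu$ and the inequality $\rho(\mathcal G)<1$.

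By the proof of part (b), $\Lambda_n$ is the largest eigenvalue of the matrix $S$ of Lemma 3.3 with $r=1$. For $n=2$, this matrix has trace $11$ and determinant $1$.

In general, with $\delta=\pi/2-\theta$, the defining equation is $\tan\frac{\pi+2\delta}{4n}=3\tan\delta$. It gives first $\delta=O(1/n)$, and then $\delta=\pi/(12n-2)+O(n^{-3})$. It remains to use $\sqrt{\Lambda_n}=1/(2\sin\delta)$. □

For every $\mu\ge1$, a problem with $C=0$ satisfies the necessary condition $C\prec2M+S$, yet GJ fails to converge by Remark 2.4. Among problems satisfying that condition, therefore, GJ always converges for $\mu<1$, never converges for $\mu\ge\Lambda_n$, and can do either at every $\mu\in[1,\Lambda_n)$.

### 3.2 Splittings in which $M^{-1}C$ is bounded

The matrix $C$ of Lemma 3.3 has norm $\operatorname{tr}C=n(1+2r)$. In Cases I and III, the eigenvalues of $M^{-1}C$ lie in $[0,1)$ and $[0,2)$, respectively, and the threshold is much smaller. We relate it to triangular truncation, an idea that goes back to Gohberg and Krein [7] and Kahan [9] for operators with real spectrum. The first lemma is known in sharper forms, and its proof follows the circulant method of Mathias [12].

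**Lemma 3.6.** *The strictly upper triangular part $U(H)$ of $H\in\mathbb C^{n\times n}$ satisfies $\|U(H)\|\le\frac1\pi(\ln n+4)\|H\|$.*

*Proof.* Let $n\ge2$ and $\zeta_l=e^{i(2l-1)\pi/n}$ for $l=1,\dots,n$. Since $\zeta_l^n=-1$, we have $(\zeta_l-1)^{-1}=-\frac12\sum_{k=0}^{n-1}\zeta_l^k$. Summing over $l$ shows that

$$\frac12+\frac1n\sum_{l=1}^n\frac{\zeta_l^d}{\zeta_l-1}=\begin{cases}1,&0<d<n,\\0,&-n<d\le0.\end{cases}$$

Multiplying each entry $H_{jk}$ by $\zeta_l^{k-j}$ is a unitary similarity. Hence

$$\|U(H)\|\le\Big(\frac12+\frac1{2n}\sum_{l=1}^n\csc\frac{(2l-1)\pi}{2n}\Big)\|H\|.$$

The terms $l=1,n$ together contribute at most $1/\sqrt2$, since $\sin\frac\pi{2n}\ge\sqrt2/n$. By convexity of the cosecant, the other terms contribute at most

$$\frac1{2\pi}\int_{\pi/n}^{\pi-\pi/n}\csc t\,dt=\frac1\pi\ln\cot\frac\pi{2n}\le\frac{\ln n}\pi.$$

Finally, $\frac12+\frac1{\sqrt2}<\frac4\pi$. □

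The next factorization belongs to the theory of Krein and Langer; see [11]. We derive it from Pontryagin's theorem [8, Section 5.12]: *if $H$ is nonsingular and Hermitian with $n$ positive eigenvalues, and $HL$ is Hermitian, then $L$ has an $n$-dimensional complex invariant subspace on which $v^*Hv\ge0$.*

**Lemma 3.7.** *The polynomial (4) factors as $P(\lambda)=(\lambda I-Y)(\lambda I-X)$ with complex matrices $X,Y$ such that*

$$\Delta:=X+X^*-N=X-Y^*\succeq0\quad\text{and}\quad\Delta X=X^*\Delta.$$

*Proof.* Put

$$L=\begin{pmatrix}0&I\\-S&N\end{pmatrix},\qquad H=\begin{pmatrix}-N&I\\I&0\end{pmatrix}.$$

Then $H$ has $n$ positive and $n$ negative eigenvalues, and $HL=\mathrm{diag}(-S,I)$. Let $\mathcal V$ be the subspace given by Pontryagin's theorem.

If $v=(0;w)\in\mathcal V$, then $v^*Hv=0$. The Cauchy–Schwarz inequality for this semidefinite form on $\mathcal V$ gives $0=v^*HLv=\|w\|^2$. Hence $\mathcal V=\{(u;Xu):u\in\mathbb C^n\}$ for some $X$.

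Invariance means that $X^2-NX+S=0$, which is the factorization with $Y=N-X$. Nonnegativity of the form means that $\Delta\succeq0$. Lastly, $\Delta X=X^*X-S$ is Hermitian. □

**Theorem 3.8.** *Let $\hat A=A$.*

*(a) If the eigenvalues of $M^{-1}C$ lie in an interval of length $\omega$, then*

$$\sqrt\mu\le\rho(\mathcal G)+\frac\omega{2\pi}(\ln n+4).$$

*(b) For all $m\ge n\ge2$ and $\omega>0$, there is a problem with $M=I$ and $0\prec C\prec\omega I$ such that*

$$\rho(\mathcal G)=\frac{|2-\omega|}4,\qquad\sqrt\mu\ge\frac\omega{2\pi}(\ln n-2).$$

*Its matrix $B$ has full column rank if $\omega\ne2$.*

*Proof.* (a) Let $M=I$, and take $X,Y,\Delta$ from Lemma 3.7. The eigenvalues of $X$ and $Y$ are zeros of $\det P$, so their moduli are at most $\rho(\mathcal G)$.

Since $\Delta X=X^*\Delta$, the kernel of $\Delta$ is invariant under $X$. Let $p$ be its dimension. Choose an orthonormal basis of this kernel in which the restriction of $X$ is upper triangular, and complete it by orthonormal eigenvectors of $\Delta$. In this basis,

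$$\Delta=\mathrm{diag}(0,\Delta_2),\qquad\Delta_2=\mathrm{diag}(d_{p+1},\dots,d_n)\succ0.$$

Let $Z$ be either $X$ or $Y^*=X-\Delta$. We estimate its diagonal and off-diagonal parts separately.

The matrix $Z$ is block upper triangular, and $Z_{11}$ is upper triangular. Also $\Delta_2Z_{22}$ is Hermitian. Thus $\Delta_2^{1/2}Z_{22}\Delta_2^{-1/2}$ is Hermitian, and it has the same diagonal and eigenvalues as $Z_{22}$. Consequently $|Z_{jj}|\le\rho(\mathcal G)$ for all $j$.

For $j\ne k$ we have $Z_{jk}=X_{jk}$ and $X_{jk}+\overline{X_{kj}}=N_{jk}$. If $j\le p$ and $j<k$, then $X_{kj}=0$, and so $X_{jk}=N_{jk}$. If $j,k>p$, then $d_jX_{jk}=d_k\overline{X_{kj}}$, and so

$$X_{jk}=\frac{d_k}{d_j+d_k}N_{jk}.$$

Order the indices at random as follows. Place $1,\dots,p$ first, in their natural order. Sort the others by increasing values of independent exponential random variables with means $d_j$. For $j,k>p$, the probability that $j$ precedes $k$ is $d_k/(d_j+d_k)$. In all cases, therefore,

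$$Z_{jk}=\Pr(j\text{ precedes }k)\,N_{jk}\qquad(j\ne k).$$

Choose a real $\gamma$ with $\|N-\gamma I\|\le\omega/2$. The last formula expresses the off-diagonal part of $Z$ as a convex combination of strictly triangular parts of $N-\gamma I$, taken in different orderings. By Lemma 3.6,

$$\|Z\|\le\rho(\mathcal G)+\frac\omega{2\pi}(\ln n+4).$$

This proves (a), because $\mu=\|S\|=\|YX\|\le\|Y\|\|X\|$.

(b) Let $p=\lfloor n/2\rfloor$, and let $T\in\mathbb R^{p\times p}$ be strictly upper triangular with $T_{jk}=1/(k-j)$ for $k>j$. The Toeplitz matrix $T-T^T$ has a symbol of modulus $|\pi-t|$ on $(0,2\pi)$, which gives Hilbert's inequality $\|T-T^T\|<\pi$. Testing $T$ on the vector of ones gives

$$\|T\|\ge\sum_{d=1}^p\frac1d-1\ge\ln(p+1)-1\ge\ln n-2.$$

Let $W=\begin{pmatrix}0&T\\-T&0\end{pmatrix}$, with a zero row and column appended if $n$ is odd. Then $W$ is nilpotent and $\|W+W^T\|<\pi$. Take $A=I$, $M=I$ and

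$$X=\frac{2-\omega}4I+\frac\omega{2\pi}W,\qquad B=(X;0),\qquad C=\frac\omega2\Big(I-\frac{W+W^T}\pi\Big).$$

Then $0\prec C\prec\omega I$, $N=X+X^T$ and $S=X^TX$. Hence $P(\lambda)=(\lambda I-X^T)(\lambda I-X)$, and all zeros of $\det P$ equal $(2-\omega)/4$. The matrix $X$ is nonsingular if $\omega\ne2$. Finally, $\sqrt\mu=\|X\|\ge\frac\omega{2\pi}\|T\|$, because $\frac\omega{2\pi}T$ is a block of $X$. □

**Corollary 3.9.** *For $n\ge2$, let $\Lambda_n^{\rm I}$, $\Lambda_n^{\rm II}$, $\Lambda_n^{\rm III}$ be the suprema of $\mu$ over all problems and all $\alpha>0$ for which GJ converges in Cases I, II, III. Then*

$$\sqrt{\Lambda_n^{\rm I}}=\frac{\ln n}{2\pi}+O(1),\qquad\Lambda_n^{\rm II}=\Lambda_n,\qquad\sqrt{\Lambda_n^{\rm III}}=\frac{\ln n}\pi+O(1).$$

*The same formulas hold if $B$ is required to have full column rank.*

*Proof.* Case II is Corollary 3.5. The other upper bounds follow from Theorem 3.8(a) with $\omega=1$ and $\omega=2$.

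For the lower bounds, let $\tilde B,\tilde C$ be the matrices from Theorem 3.8(b). For any SPD matrix $M$, the problem with $A=I$, $B=\tilde BM^{1/2}$ and $C=M^{1/2}\tilde CM^{1/2}$ has the same $\mu$ and $\rho(\mathcal G)$. In Case I, take $\omega=1$ and $M=\alpha(I-\tilde C)^{-1}$, so that $M-C=\alpha I$. In Case III, take $\omega<2$ and $M=\alpha(2I-\tilde C)^{-1}$, so that $2M-C=\alpha I$, and let $\omega\uparrow2$. All these problems have $\rho(\mathcal G)<1/2$ and $B$ of full column rank. □

## 4 Examples

**Example 4.1.** Let $A=I_2$, $B=\mathrm{diag}(1,t)$ and $C=\mathrm{diag}(0,t^2)$ with $t>1$, and use the splitting of Case I. Condition (3) requires $\alpha>t^2$. By Remarks 2.4 and 2.6, the GJ method converges exactly when $\alpha>1$.

**Example 4.2.** Let $m=n=1$, $A=B=1$, $C=0$, $\hat A=1/3$ and $M=5/4$. Here $a=3$, so the stationary iteration for $A$ defined by $\hat A$ diverges. Nevertheless (5) holds, and (6) reads $-\frac13+\frac25>0$. Thus (2) converges. Indeed, $\mathcal G$ has characteristic polynomial $\lambda^2+\lambda+\frac25$.

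**Example 4.3.** Let

$$\hat A=A=I_2,\qquad B=\begin{pmatrix}3&2\\2&1\end{pmatrix},\qquad C=\begin{pmatrix}16&0\\0&0\end{pmatrix},\qquad M=4I_2.$$

Then $\mu=(9+4\sqrt5)/4\approx4.49$, and both inequalities in (3) fail. However,

$$\det(\lambda^2M-\lambda N+S)=\det\begin{pmatrix}4\lambda^2+12\lambda+13&8\\8&4\lambda^2-4\lambda+5\end{pmatrix}=(2\lambda+1)^4,$$

so $\rho(\mathcal G)=1/2$. With the same $M$, the two block triangular schemes of [2] have spectral radius $\rho(I-M^{-1}(C+S))=(13+4\sqrt{13})/4\approx6.86$; see [2, Remark 2.11]. The block diagonal scheme can therefore converge quickly when both triangular schemes diverge.

## 5 Conclusions

For $\mu\le1$, we have replaced the sufficient conditions of [2] for the GJ method by a necessary and sufficient criterion. Under (5), we have also obtained such a criterion for any fixed SPD approximation of $A$. For exact solves and $n\geq2$, we have found all attainable pairs $(\mu,\rho(\mathcal G))$, and with them the exact threshold $\Lambda_n$. For Cases I and III, the square root of the threshold is determined up to a bounded additive term.

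In the range $1<\mu<\Lambda_n$, convergence depends on more than $\mu$ and the condition $C\prec2M+S$, and we give no general test there. Inner solvers that change from step to step, such as truncated conjugate gradients, are also outside the scope of these results.

## References

[1] Z.-Z. Bai and Z.-Q. Wang, *On parameterized inexact Uzawa methods for generalized saddle point problems*, Linear Algebra Appl., 428 (2008), 2900–2932.

[2] F. P. A. Beik, M. Benzi, and S.-H. A. Chaparpordi, *On block diagonal and block triangular iterative schemes and preconditioners for stabilized saddle point problems*, J. Comput. Appl. Math., 326 (2017), 15–30.

[3] M. Benzi and V. Simoncini, *On the eigenvalues of a class of saddle point matrices*, Numer. Math., 103 (2006), 173–196.

[4] M. Benzi, G. H. Golub, and J. Liesen, *Numerical solution of saddle point problems*, Acta Numer., 14 (2005), 1–137.

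[5] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), 1072–1092.

[6] P. Freitas and P. Lancaster, *On the optimal value of the spectral abscissa for a system of linear oscillators*, SIAM J. Matrix Anal. Appl., 21 (1999), 195–208.

[7] I. C. Gohberg and M. G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, American Mathematical Society, Providence, 1970.

[8] I. Gohberg, P. Lancaster, and L. Rodman, Indefinite Linear Algebra and Applications, Birkhäuser, Basel, 2005.

[9] W. Kahan, *Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$*, Proc. Amer. Math. Soc., 39 (1973), 235–241.

[10] T. Kato, Perturbation Theory for Linear Operators, Second Edition, Springer, Berlin, 1976.

[11] H. Langer, *Factorization of operator pencils*, Acta Sci. Math. (Szeged), 38 (1976), 83–96.

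[12] R. Mathias, *The Hadamard operator norm of a circulant and applications*, SIAM J. Matrix Anal. Appl., 14 (1993), 1152–1167.

[13] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 35 (2014), 143–173.

[14] Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl., 40 (2019), 122–146.

[15] C. Tretter, Spectral Theory of Block Operator Matrices and Applications, Imperial College Press, London, 2008.

[16] K. Veselić, *On linear vibrational systems with one dimensional damping*, Appl. Anal., 29 (1988), 1–18.

[17] D. M. Young, Iterative Solution of Large Linear Systems, Academic Press, New York, 1971.

[18] G. Zhang and Y. Yu, *Convergence of gradient methods on bilinear zero-sum games*, arXiv:1908.05699.

[19] W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp., 71 (2002), 479–505.
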